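\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{conjecture}{Conjecture}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Dense random geometric graphs with smooth kernels:\\ the critical window for recovery and its scaling function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a soft random geometric graph, the $n$ vertices carry independent uniform points $x_i$ on the unit sphere of $\R^d$, and $i,j$ are joined with probability $K(\ip{x_i}{x_j})$. Let $R^2$ be the fraction of the variance of $\ip{x_1}{x_2}$ that the graph explains. Mao, Wu and Xu showed that, for a fixed smooth kernel, $R^2$ falls from one to zero when $d$ is of order $\sqrt n$. We determine how recovery sets in.

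Let $K$ be $C^3$ near zero, with $0<K(0)<1$ and $K'(0)\neq0$, and put $J=K'(0)^2/(K(0)(1-K(0)))$. The transition occurs at $d=\sqrt{Jn}$, in a window of width of order $n^{1/3}$. At position $w$ in this window, $R^2\sim(J/n)^{1/3}\Psi(w)$, where $\Psi$ is an explicit integral that does not depend on $K$. The same function governs scaled kernels $K(r\,\cdot)$, and all observation channels that satisfy a regularity condition, provided $n^{2/5}(\log n)^{3/5}\ll d\ll n$. For scaled kernels with $r\le c\sqrt d$, we also find $R^2$ up to constant factors for every $n$ and $d$.

The main tool is an information inequality for one added vertex, in a model where a random number of latent points are revealed. It is tight up to constants at criticality. This allows a comparison with a solvable matrix model that is accurate enough to preserve the window.
\end{abstract}

\tableofcontents

\section{Introduction}

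\subsection{Problem setup}

\paragraph{Soft random geometric graph}
Draw $x_1,\dots,x_n$ independently from the uniform distribution on $S^{d-1}$. Put $X_{ij}=\ip{x_i}{x_j}$ for $i\ne j$ and $X_{ii}=0$. Fix a measurable kernel $K:\R\to[0,1]$ and a scale $r>0$. Given the points, the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli variables with means $K(rX_{ij})$.

We call $K$ \emph{smooth} if it is $C^3$ in a neighborhood of zero, $0<K(0)<1$, and $K'(0)\ne0$. We work with $r/\sqrt d$ small. The edge density is then close to $K(0)$, so the graph is dense.

\paragraph{Recovery problem}
The points are identifiable only up to a common orthogonal map, so the natural target is $X$. The performance of the best estimator is measured by
\begin{equation}\label{eq:R}
R^2\triangleq1-\frac{\min_{\hat X}\E\|\hat X(A)-X\|_F^2}{\E\|X\|_F^2}
=d\,\E\big[\E[X_{12}\mid A]^2\big].
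\end{equation}
Mao, Wu and Xu \cite[Theorem 5]{MWX} considered $r=1$ and a $C^\infty$ kernel that is bounded away from $0$ and $1$ and has $K'(0)\ne0$. They proved that $R^2\to1$ if $1\ll d\ll\sqrt n$, and that $R^2=O(1/d+\sqrt{\log n}/n)$ if $d\gg\sqrt n$. The single entry $A_{12}$ already explains a fraction of order $1/d$. The principle that the rest of the graph adds little to this one entry is the central step in their proof of the detection threshold $d\asymp n^{3/4}$. For scaled kernels they conjectured that the recovery threshold is $d\asymp r\sqrt n$.

Thus, somewhere in the range $d\asymp\sqrt n$, the graph goes from being worth about one edge to being worth about $d$ edges. This paper finds where and how that happens.

Much of the subsequent literature treats detection, both for threshold kernels \cite{DMSa,DMSb} and for general kernels \cite{Luo,HL}. Mao and Wee \cite{MW} resolved the critical regime of the dense detection problem of \cite{BDER}. Recent results on recovery include \cite{FZ,MM}. For the related spiked matrix models, the limiting estimation error has been studied at fixed rank \cite{LM} and at growing rank \cite{PBM,BKR}. Those results have an additive error $o(1)$, which does not determine the order of $R^2$ near a continuous transition. We know of no earlier result on the critical window for recovery in growing dimension. Our contributions are the following.
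\begin{itemize}
\item For a fixed smooth kernel, we locate the threshold exactly and show that the window has width of order $n^{1/3}$ in $d$. We compute the limit of $n^{1/3}R^2$ throughout the window.
\item We show that the limiting function is universal. It is the same for all scaled smooth kernels and all regular observation channels, when $n^{2/5}(\log n)^{3/5}\ll d\ll n$.
\item For smooth kernels with $r\le c\sqrt d$, we give matching upper and lower bounds on $R^2$ for all $n$ and $d$. They imply the impossibility half of the conjecture above, with the sharp constant, whenever $r=o(\sqrt d)$.
\end{itemize}

\subsection{Notation}
Write $\xi_{ij}=\sqrt d\,X_{ij}$. This variable has mean zero and variance one, and $\E e^{t\xi_{ij}}\le e^{t^2/2}$. A function $\phi$ of the inner product defines an integral operator on the sphere, and $\phi^{\circ k}$ denotes the kernel of its $k$th power. Appendix~\ref{app:sphere} collects the facts about the sphere that we use.

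Mutual information is denoted by $I(\cdot\,;\cdot)$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $K$, or on the regularity constant $B$ defined below.

\section{Main results}

The scaling function is
\begin{equation}\label{eq:Psi}
\Psi(w)\triangleq\frac1{2\pi}\int_0^\infty(2q^3-wq^2+1)\sqrt{\Big(\frac4q-(q-w)^2\Big)_+}\;dq,\qquad w\in\R .
\end{equation}
It is continuous and positive. Direct calculation (Appendix~\ref{app:Psi}) gives
\[
\Psi(w)\sim\frac1{|w|}\ \ (w\to-\infty),\qquad
\Psi(0)=\frac{3\cdot2^{1/3}}{5\pi}\,\mathrm{Beta}\big(\tfrac16,\tfrac32\big)\approx1.315,\qquad
\Psi(w)\sim w^2\ \ (w\to\infty).
\]

\subsection{Fixed kernel}

For a smooth kernel, let
\begin{equation}\label{eq:J}
J\triangleq\frac{K'(0)^2}{K(0)(1-K(0))}.
\end{equation}

\begin{theorem}\label{thm:fixed}
Let $K$ be a fixed smooth kernel, let $r=1$, and fix $w\in\R$. If $n\to\infty$ and
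\[
d=\sqrt{Jn}-\tfrac12\,(w+o(1))\,J^{2/3}n^{1/3},
\]
then $R^2=(\Psi(w)+o(1))\,(J/n)^{1/3}$.
\end{theorem}

At the threshold, one edge explains a fraction of order $n^{-1/2}$ of the variance. The whole graph explains a fraction of order $n^{-1/3}$.

\subsection{Scaled kernels and general channels}

Following the discussion of universality in \cite{MWX}, we now allow weighted graphs. A \emph{channel} is a Markov kernel $\sP=(P_\vartheta)_{\vartheta\in\R}$. Given the points, the observations $A_{ij}\sim P_{rX_{ij}}$, $i<j$, are independent, and $R^2$ is again defined by \eqref{eq:R}.

We call $\sP$ \emph{$B$-regular} if $P_\vartheta\ll P_0$ for all $\vartheta$, and there are functions $S_1,S_2$ with $\|S_1\|_{L^3(P_0)},\|S_2\|_{L^3(P_0)}\le B$ such that
\begin{equation}\label{eq:regular}
\Big\|\frac{dP_\vartheta}{dP_0}-1-\vartheta S_1-\vartheta^2S_2\Big\|_{L^3(P_0)}\le B|\vartheta|^3e^{B\vartheta^2}\quad\text{for all }\vartheta,
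\qquad J\triangleq\|S_1\|_{L^2(P_0)}^2\ge\frac1B .
\end{equation}
Here $J$ is the Fisher information at zero. For a smooth kernel, the channel $\mathrm{Bern}(K(\vartheta))$ is regular and its $J$ is \eqref{eq:J}. The Gaussian channel $N(\sqrt J\vartheta,1)$ is also regular. Define
\begin{equation}\label{eq:params}
\gamma\triangleq\frac{Jr^2}{d},\qquad\tau\triangleq\frac{n\gamma}{d},\qquad\delta\triangleq\gamma^{1/3}.
\end{equation}
The parameter $\gamma$ is the signal-to-noise ratio of one observation, and $\tau$ is the Kesten--Stigum parameter. When $\tau\to1$, we have $\delta\sim(d/n)^{1/3}$.

\begin{theorem}\label{thm:universal}
Fix $B$ and $w\in\R$. Let the channel be $B$-regular; it may depend on $n$. Suppose that $n\to\infty$ and
\begin{equation}\label{eq:regime}
n^{2/5}(\log n)^{3/5}\ll d\ll n,\qquad \tau=1+(w+o(1))\,(d/n)^{1/3}.
\end{equation}
Then $R^2=(\Psi(w)+o(1))\,(d/n)^{2/3}$.
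\end{theorem}

It is shown in \cite{MWX} that keeping only the signs of Gaussian observations changes the exponent of the detection threshold. Theorem~\ref{thm:universal} shows that recovery is far more stable. Even inside the critical window, the channel enters only through its Fisher information.

\subsection{Non-asymptotic bounds}

Let
\[
\Upsilon\triangleq
\begin{cases}
\delta^3/(1-\tau), & \tau\le1-\delta,\\
\delta^2, & |\tau-1|\le\delta,\\
\min\{\tau-1,1\}^2, & \tau\ge1+\delta .
\end{cases}
\]

\begin{theorem}\label{thm:order}
For every smooth kernel $K$ there are constants $c,C>0$ such that
\[
c\,\Upsilon\le R^2\le C\,\Upsilon\qquad\text{for all } n\ge2,\ d\ge1\text{ and }0<r\le c\sqrt d .
\]
\end{theorem}

Below the window, the graph therefore improves on a single edge by a factor of order $1/(1-\tau)$. Along any sequence with $r=o(\sqrt d)$, we have $R^2\to0$ if and only if $\limsup\tau\le1$. So the threshold for non-trivial estimation is $d=r\sqrt{Jn}$.

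\subsection{Discussions}

\paragraph{Proof techniques}
The analysis of \cite{MWX} adds one vertex at a time and bounds the resulting increment of the KL divergence by posterior overlaps. We use the same increment in the opposite direction: we bound it directly, and deduce the overlap.

Several ingredients are borrowed. Revealing a random number of hidden variables is the pinning idea of Montanari \cite{Mon}. Estimators built from signed self-avoiding paths come from \cite{MNS,HS}. Replacing the channel one entry at a time is the standard route to universality of mutual information \cite{DAM,KXZ}. Estimation in orthogonally invariant models by shrinking eigenvalues, with overlaps computed from resolvents, goes back to \cite{LP,BABP}. What is new is inequality \eqref{eq:master}, which is tight up to constants at criticality in every dimension, and the use of it to carry out these comparisons inside the window.

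\paragraph{Relation to spiked matrices}
For a spike of bounded rank, the spectral transition has width $n^{-1/3}$ \cite{BBP}. The same scale governs the overlap of the critical Sherrington--Kirkpatrick model \cite{DH}. Here $d$ spikes reach the spectral edge together and interact with order $d$ eigenvalues of the bulk. This widens the window to $(d/n)^{1/3}$. The range of integration in \eqref{eq:Psi} splits into two intervals at $w=3$, and so does the limiting eigenvalue density in Section~\ref{sec:matrix}. A similar splitting appears for the Airy process with many outliers \cite{AFM}.

\subsection{A conjecture}
We do not treat sparse graphs. The scaling function is proved only under \eqref{eq:regime}, and we do not show that a polynomial-time estimator attains it on the graph. We expect that the last two limitations can be removed.

\begin{conjecture}
For smooth kernels, Theorem~\ref{thm:universal} holds whenever $1\ll d\ll n$. The limit is attained by applying a scalar function to the eigenvalues of the centered adjacency matrix.
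\end{conjecture}

\section{Proof outline}

\paragraph{Anchors.}
Add $s$ vertices whose latent points are known, and let $q_s$ be the expected squared length of the posterior mean of $x_1$. A further vertex can be located at least as well as vertex $1$, but all its information arrives through its own edges. Comparing the two gives, roughly,
\[
R^2+q_s^2\ \lesssim\ \frac{s}{d}\,\delta^3+(\tau-1)\,q_s+d\,(q_{s+1}-q_s).
\]
The last term accounts for cycles through the new vertex. It telescopes when $s$ is random. At $\tau=1$ the terms balance for $s\asymp d/\delta$ and $q_s\asymp\delta$, which gives $R^2\lesssim\delta^2$. This is done in Section~\ref{sec:posterior}. The matching lower bound is proved in Section~\ref{sec:paths}.

\paragraph{A solvable model.}
When both the latent points and the noise are Gaussian, the posterior mean has the same eigenvectors as the data. Section~\ref{sec:matrix} computes its norm from a cubic equation for the resolvent near the spectral edge. This produces $\Psi$.

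\paragraph{Comparison.}
The total information in the data is of order $nd$. Crossing the window changes the divergence from the independent-edge model by order $d^2$ only, so all comparisons must have error $o(d^2)$. The bounds of Section~\ref{sec:posterior} provide this accuracy. In Section~\ref{sec:universal} we use them to change first the latent distribution and then the channel.

\section{Counting signed paths}\label{sec:paths}

We prove the lower bound in Theorem~\ref{thm:order}. Here and in Section~\ref{sec:posterior}, $\gamma$ is smaller than a suitable constant, and
\[
\omega\triangleq\max\{|\tau-1|,\delta\}.
\]
Let $p=\E A_{12}$, $\bar A_{ij}=(A_{ij}-p)/\sqrt{p(1-p)}$ and $\kappa(X_{12})=\E[\bar A_{12}\mid X_{12}]$. Let $\lambda=\E[\kappa(X_{12})X_{12}]$ be the eigenvalue of $\kappa$ on linear functions.

Taylor expansion gives $\kappa(X_{12})=\pm\sqrt\gamma\,\xi_{12}+O(\gamma)$ in $L^2$. Hence $d\lambda^2=\gamma(1+O(\sqrt\gamma))$. By \eqref{eq:opnorm}, all other eigenvalues are $O(\gamma/d)$, and so are at most $|\lambda|$ in absolute value. Therefore
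\begin{equation}\label{eq:power}
\|\kappa^{\circ a}\|_2^2\le\lambda^{2a-2}\|\kappa\|_2^2\le2d\lambda^{2a},\qquad a\ge1 .
\end{equation}
The entry $A_{12}$ alone gives $R^2\ge d\lambda^2$, which settles the case $\tau\le1/2$. Since $R^2$ is nondecreasing in $n$, we may now assume $1/2\le\tau\le2$. Then $\tau_1\triangleq n\lambda^2$ satisfies $|\tau_1-\tau|\le\delta/2$.

For an integer $L\le C/\delta$, define
\[
T=\sum_\pi\lambda^{|\pi|}\bar A_\pi,\qquad \bar A_\pi=\prod_{e\in\pi}\bar A_e,\qquad
\Theta_+=\sum_{\ell=1}^L\tau_1^{\ell},\qquad\Theta_-=\sum_{k=0}^L\tau_1^{-k},
\]
where $\pi$ ranges over self-avoiding paths from $1$ to $2$ of length $|\pi|\le L$. We have $\E[X_{12}\bar A_\pi]=\lambda^{|\pi|}$. The number of paths of length $\ell$ is at least $(1-L^2/n)n^{\ell-1}\ge n^{\ell-1}/2$. Thus
\begin{equation}\label{eq:first}
\E[X_{12}T]\ge\Theta_+/(2n).
\end{equation}

We next bound $\E T^2$. Pairs with $\pi=\pi'$ contribute at most $\Theta_+/n$, since $\E\bar A_\pi^2=1$. Let $\pi\ne\pi'$ have lengths $\ell,\ell'$. Their common vertices and edges form $j+1\ge2$ disjoint \emph{segments}, of lengths $k_0,\dots,k_j\ge0$ with sum $k$. Each of the two paths consists of these segments and $j$ connecting \emph{pieces}.

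Integrate out the interior vertices of all segments and pieces. A piece of length $a$ yields $\kappa^{\circ a}$. A segment of positive length yields a power of the kernel $\E[\bar A_{12}^2\mid X_{12}]$. This kernel is nonnegative, has mean one, and is bounded by $C$, so all its powers are bounded by $C$. Now apply Cauchy--Schwarz to separate the pieces of $\pi$ from those of $\pi'$. The pieces of one path form a forest, so \eqref{eq:power} gives
\[
|\E[\bar A_\pi\bar A_{\pi'}]|\le(Cd)^j|\lambda|^{\ell+\ell'-2k}.
\]

Fix $\ell,\ell',j$ and $k_0,\dots,k_j$, listed in their order along $\pi$. There are at most $(L^{j-1}/(j-1)!)^2$ choices for the lengths of the pieces. There are at most $2^{j-1}(j-1)!$ choices for the order and direction in which $\pi'$ visits the middle segments. There are at most $n^{\ell+\ell'-k-j-1}$ choices for the vertex labels. Summing over everything,
\begin{equation}\label{eq:second}
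\E T^2\le\frac{\Theta_+}n+\frac{\Theta_+^2}n\sum_{j\ge1}\Big(\frac{Cd}n\Big)^j\Theta_-^{j+1}\frac{(2L^2)^{j-1}}{(j-1)!}
\le\frac{\Theta_+}n+\frac{Cd\,\Theta_+^2\Theta_-^2}{n^2}\,e^{C\delta^3L^2\Theta_-}.
\end{equation}
By Cauchy--Schwarz, $R^2\ge d\,\E[X_{12}T]^2/\E T^2$. So \eqref{eq:first} and \eqref{eq:second} give
\[
R^2\ge c\min\{\delta^3\Theta_+,\Theta_-^{-2}\}\qquad\text{provided }\delta^3L^2\Theta_-\le C .
\]

If $\tau\le1+\delta$, take $L=\lceil1/\omega\rceil$. Then $\Theta_\pm\asymp1/\omega$, and $R^2\ge c\delta^3/\omega$.

If $\tau>1+\delta$, take $L=\lceil12\omega^{-1}\log(2\omega/\delta)\rceil$. Since $1+\omega/2\le\tau_1\le1+2\omega$, we have $\Theta_-\le C/\omega$ and $\tau_1^L\ge(2\omega/\delta)^3$, and hence $\Theta_+\ge c\omega^2/\delta^3$. Moreover $L\le C/\delta$ and $\delta^3L^2\Theta_-\le C(\delta/\omega)^3\log^2(2\omega/\delta)\le C$. Thus $R^2\ge c\omega^2$. In both cases $R^2\ge c\Upsilon$. \qed

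\section{Analysis of the posterior}\label{sec:posterior}

The following result contains the upper bound in Theorem~\ref{thm:order}. It also controls
\[
R_2^2\triangleq\E\big[\E[\xi_{12}^2-1\mid A]^2\big],
\]
which we need in order to change the channel.

\begin{proposition}\label{prop:upper}
For each $B$ there are $\gamma_0,C>0$ such that, for every $B$-regular channel with $\gamma\le\gamma_0$ and all $n\ge2$, $d\ge1$, we have $R^2\le C\Upsilon$. If moreover $1/2\le\tau\le2$, then $R_2^2\le C\omega^2\log^2(1/\gamma)$.
\end{proposition}

\subsection{The information in one observation}

\begin{lemma}\label{lem:pair}
Let the channel be $B$-regular and $\gamma\le\gamma_0$. Let $\xi$ have the law of $\xi_{12}$, let $\cF$ be a $\sigma$-field, and let $O$ have conditional law $P_{r\xi/\sqrt d}$ given $(\xi,\cF)$. Put $\alpha_1=\|\E[\xi\mid\cF]\|_2$ and $\alpha_2=\|\E[\xi^2-1\mid\cF]\|_2$.
\begin{enumerate}
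\item[(a)] For $0<\eta\le1$, we have $\E\,\KL(P_{O|\cF}\|P_0)\le\frac12(1+\eta)\gamma\alpha_1^2+C\gamma^2/\eta$.
\item[(b)] $|I(O;\cF)-\frac12\gamma\alpha_1^2|\le C\gamma^{3/2}\big(\alpha_1^2\log(1/\gamma)+\alpha_2^2+\gamma\big)$.
\item[(c)] For $\cF'\supset\cF$ and $k\in\{1,2\}$,
\[
\big\|\E[\xi^k\mid\cF']-\E[\xi^k\mid\cF]\big\|_2^2\le C\log^2(1/\gamma)\,I(\xi;\cF'\mid\cF)+C\gamma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\hat\xi=\E[\xi\mid\cF]$ and $1+h=dP_{O|\cF}/dP_0$. Norms of $h$ are taken under $\mathbb P\otimes P_0$. By \eqref{eq:regular}, Jensen's inequality and the subgaussianity of $\xi$,
\[
h=\sqrt{\gamma/J}\,\hat\xi S_1+(\gamma/J)\,\E[\xi^2\mid\cF]\,S_2+O(\gamma^{3/2})\quad\text{in }L^3 .
\]
So $\|h\|_2\le\sqrt\gamma\,\alpha_1+C\gamma$ and $\|h\|_3^3\le C\gamma^{3/2}\E|\hat\xi|^3+C\gamma^3$. We use the inequality
\[
|(1+h)\log(1+h)-h-h^2/2|\le|h|^3,\qquad h\ge-1 .
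\]
Since $\E|\hat\xi|^3\le\alpha_1(\E\xi^4)^{1/2}$, the left side of (a) is at most $\frac12\gamma\alpha_1^2+C\gamma^{3/2}\alpha_1+C\gamma^2$. This implies (a).

For (b), let $\bar h$ be the average of $h$ over $\mathbb P$, so that $1+\bar h=dP_O/dP_0$. Then
\[
I(O;\cF)=\E\,\KL(P_{O|\cF}\|P_0)-\KL(P_O\|P_0)=\tfrac12\|h-\bar h\|_2^2+O(\|h\|_3^3).
\]
Here $\|h-\bar h\|_2=\sqrt\gamma\,\alpha_1+O(\gamma\alpha_2+\gamma^{3/2})$. The variable $\hat\xi$ is subgaussian, so truncation gives $\E|\hat\xi|^3\le C\alpha_1^2\log(1/\gamma)+C\gamma$. This proves (b).

For (c), split $\xi^k$ according to whether $\xi^2\le C\log(1/\gamma)$. Apply Pinsker's inequality, conditionally, to the bounded part. The other part has second moment at most $C\gamma$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

For $\tau>2$ the claim is trivial. For $\tau<1/2$ it follows by increasing $n$ until $1/2\le\tau\le3/4$. So assume $1/2\le\tau\le2$; in particular $n\ge d$.

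\subsubsection{Step 1: Adding a vertex}
Introduce $s\ge0$ further vertices, called anchors, with independent uniform latent points. Let $Z_s$ consist of $A$, the latent points of the anchors, and the observations between the anchors and $1,\dots,n$. Define
\[
I_s=I(x_1;Z_s),\qquad q_s=\E\big\|\E[x_1\mid Z_s]\big\|^2,\qquad\Gamma_s=I_s-\frac d2q_s .
\]
By orthogonal invariance, $I_0=q_0=0$. By Lemma~\ref{lem:entropy} and Jensen's inequality,
\begin{equation}\label{eq:gap}
\Gamma_s\ge\frac d{12}\,q_s^2 .
\end{equation}
Now add a vertex $0$. Let $a=(a_1,\dots,a_n)$ be its observations with $1,\dots,n$, and let $b$ be its observations with the anchors. Put $\Delta=I(a;A)$. We claim that, for $0<\eta\le1$,
\begin{equation}\label{eq:master}
\Delta+\Gamma_s\le Cs\gamma+\frac d2\big(\tau(1+\eta)-1\big)q_s+2d^2(q_{s+1}-q_s)+\frac{Cd\gamma}\eta .
\end{equation}

Deleting vertex $n$ from the enlarged system leaves a copy of the original one. Also, $x_0$ is independent of $Z_s$. Hence
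\[
I_s\le I(x_0;a,b\mid Z_s)=\E\,\KL\big(P_{a,b|x_0,Z_s}\big\|P_0^{\otimes(n+s)}\big)-\E\,\KL\big(P_{a,b|Z_s}\big\|P_0^{\otimes(n+s)}\big).
\]
The subtracted term is at least $I(a,b;Z_s)\ge\Delta$. Given $(x_0,Z_s)$, the entries of $b$ are independent of each other and of $a$. By Lemma~\ref{lem:pair}(a), each contributes at most $C\gamma$ to the first term. The chain rule now gives
\begin{equation}\label{eq:chain}
\Delta+I_s\le Cs\gamma+\sum_{i=1}^n\E\,\KL\big(P_{a_i|x_0,Z_s,a_1,\dots,a_{i-1}}\big\|P_0\big).
\end{equation}

Apply Lemma~\ref{lem:pair}(a) to the $i$th summand, with $\xi=\xi_{0i}$. Let $m=\E[x_i\mid Z_s]$ and $m^+=\E[x_i\mid Z_s,x_0,a]$. Once $x_0$ is known, vertex $0$ is one more anchor, so $(Z_s,x_0,a)$ is a copy of $Z_{s+1}$. Moreover $\E[m^+\mid Z_s,x_0]=m$. Therefore
\[
\alpha_1^2\le d\,\E\ip{x_0}{m^+}^2=d\,\E\ip{x_0}{m}^2+d\,\E\ip{x_0}{m^+-m}^2\le q_s+d\,(q_{s+1}-q_s).
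\]
Substituting into \eqref{eq:chain} and using $n\gamma=\tau d\le2d$ proves \eqref{eq:master}.

\subsubsection{Step 2: Averaging over the number of anchors}
Take $\eta=\omega/2$ and $h=\omega/(32d)$. A bar denotes the average over $s\ge0$ with weights $h(1-h)^s$. Then $\bar s\le1/h$. For any nonnegative sequence with $f_0=0$ and $\bar f<\infty$,
\begin{equation}\label{eq:telescope}
\overline{f_{s+1}-f_s}=\frac h{1-h}\,\bar f\le2h\bar f .
\end{equation}
Averaging \eqref{eq:master} gives
\[
\Delta+\bar\Gamma\le\frac{Cd\gamma}\omega+d\Big(\frac{\tau(1+\omega/2)-1}2+\frac\omega8\Big)\bar q .
\]
If $\tau\le1-\delta$, the coefficient of $\bar q$ is negative, so $\Delta\le Cd\gamma/\omega$. In all cases the coefficient is at most $2d\omega$. Using $\gamma\le\omega^3$ and \eqref{eq:gap},
\[
\Delta+\bar\Gamma\le Cd\omega^2+\frac d{24}\,\bar q^{\,2}\le Cd\omega^2+\frac12\bar\Gamma .
\]
It follows that $\Delta+\bar\Gamma\le Cd\omega^2$, then that $\bar q\le C\omega$, and then that $\bar I\le Cd\omega$. Together with \eqref{eq:telescope}, we have shown
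\begin{equation}\label{eq:three}
\Delta\le Cd\,\Upsilon,\qquad\bar\Gamma\le Cd\omega^2,\qquad\overline{I_{s+1}-I_s}\le C\omega^2 .
\end{equation}

\subsubsection{Step 3: Bounding the overlap}
We show that $R^2\le C\Delta/d+C\gamma$. Since $\gamma\le\Upsilon$, this and \eqref{eq:three} give $R^2\le C\Upsilon$.

Let $\beta_i=\operatorname{sign}S_1(a_i)-\E\operatorname{sign}S_1(a_i)$. These variables are i.i.d., bounded and centered. H\"older's inequality gives $\|S_1\|_1\ge\|S_1\|_2^4/\|S_1\|_3^3\ge c$. So \eqref{eq:regular} implies
\[
\E[\beta_i\mid X_{0i}]=c_1\xi_{0i}+\phi(X_{0i}),\qquad c_1^2\asymp\gamma,\qquad\|\phi\|_2\le C\gamma,
\]
where $\phi$ is orthogonal to constant and linear functions. Integrating over $x_0$, we get for $i\neq j$
\[
\E[\beta_i\beta_j\mid x_1,\dots,x_n,A]=c_1^2X_{ij}+\phi^{\circ2}(X_{ij}).
\]
By \eqref{eq:opnorm}, $\|\phi^{\circ2}\|_2\le C\gamma^2/d$.

The event $\cE=\{\|X\|_\op\le Cn/d\}$ has probability at least $1-2e^{-n}$ \cite[Theorem 4.6.1]{Ver}. Hence $\|\xi_{12}1_{\cE^c}\|_2^2\le C/n\le C\gamma$. Put $R_*=\|\E[\xi_{12}1_\cE\mid A]\|_2$, so that $R\le R_*+C\sqrt\gamma$. For a small constant $t$, let
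\[
H=\frac{td}n\,\E[X1_\cE\mid A].
\]
This matrix has zero diagonal, $\|H\|_\op\le Ct$, and $\E\|H\|_F^2\le t^2dR_*^2$.

For a deterministic $H$ with zero diagonal and $\|H\|_\op\le c$, we have $\log\E e^{\beta^\top H\beta}\le C\|H\|_F^2$ \cite[Section 6.2]{Ver}. Apply the Donsker--Varadhan inequality conditionally on $A$. Since $c_1^2(n-1)\asymp d$ and $n\|\phi^{\circ2}\|_2\le C\gamma$, we obtain
\[
\Delta\ge\E[\beta^\top H\beta]-C\,\E\|H\|_F^2\ge ctdR_*^2-Ctd\sqrt\gamma\,R_*-Ct^2dR_*^2 .
\]
Taking $t$ small gives $R_*^2\le C\Delta/d+C\gamma$, as required.

\subsubsection{Step 4: The squared inner product}
Let $\Sigma=\E[x_1x_1^\top\mid Z_s]$. By Lemma~\ref{lem:entropy},
\[
\big\|\E[\xi_{01}^2-1\mid Z_s,x_0]\big\|_2^2=\E(d\,x_0^\top\Sigma x_0-1)^2=\frac{2d}{d+2}\,\E\|\Sigma-\mathrm{Id}/d\|_F^2\le\frac{8\Gamma_s}d .
\]
Also $I(\xi_{01};a\mid Z_s,x_0)\le I(x_1;a\mid Z_s,x_0)=I_{s+1}-I_s$. The data $(Z_s,x_0,a)$ include all observations among the vertices $0,\dots,n-1$. So symmetry and Lemma~\ref{lem:pair}(c) give
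\[
R_2^2\le\big\|\E[\xi_{01}^2-1\mid Z_s,x_0,a]\big\|_2^2\le\frac{8\Gamma_s}d+C\log^2(1/\gamma)\,(I_{s+1}-I_s)+C\gamma .
\]
Average over $s$ and use \eqref{eq:three}. \qed

\section{The scaling function in a Gaussian matrix model}\label{sec:matrix}

From now on $\tau=1+O(\delta)$, and constants may depend on the implied bound. We \emph{redefine} $\delta=(d/n)^{1/3}$, which changes it by a factor $1+o(1)$.

Let $U\in\R^{n\times d}$ have i.i.d.\ $N(0,1/n)$ entries. Let $W$ be an independent GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it. Define
\[
M=UU^\top,\qquad Y=\theta M+W,\qquad\theta=\sqrt\tau,\qquad\cR(\tau)=\frac1d\,\E\big\|\E[M\mid Y]\big\|_F^2 .
\]

\begin{proposition}\label{prop:matrix}
If $n^{2/5}\le d\ll n$ and $\tau=1+(w+o(1))\delta$, then $\cR(\tau)/\delta^2\to\Psi(w)$.
\end{proposition}

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $Y$, with unit eigenvectors $v_j$. Put $M_j=v_j^\top Mv_j$ and $\hat M_j=\E[M_j\mid Y]$. The matrix $\frac{n\theta}2\E[M\mid Y]$ is the gradient of
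\[
Y\mapsto\log\E_M\exp\big(\tfrac{n\theta}2\tr(MY)-\tfrac{n\tau}4\|M\|_F^2\big).
\]
This function is convex and invariant under orthogonal conjugation. So its gradient commutes with $Y$, and the eigenvalues of the gradient are ordered as those of $Y$. That is,
\begin{equation}\label{eq:diag}
\cR(\tau)=\frac1d\sum_j\E\hat M_j^2,\qquad\hat M_1\ge\dots\ge\hat M_n\ge0 .
\end{equation}
Let $\zeta_j=(\lambda_j-2)/\delta^2$. Define measures $\nu_0,\nu_1,\nu_2$ on $\R$, depending on $n$, by
\[
\int f\,d\nu_k=\frac1d\,\E\sum_j(M_j/\delta)^kf(\zeta_j).
\]

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. Each moment of each variable below is bounded by a power of $n$, so such complements can be ignored in expectations.

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $W$. By rigidity \cite{EYY}, for every $\epsilon>0$, w.o.p.\ each $\mu_j$ lies within $n^{-2/3+\epsilon}\min\{j,n+1-j\}^{-1/3}$ of the corresponding semicircle quantile. In particular, w.o.p.,
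\begin{equation}\label{eq:rigid}
\mu_1\le2+\delta^2/2,\qquad\mu_k\ge2-C(k/n)^{2/3}\quad\text{for }k\ge d .
\end{equation}
We also use the interlacing inequalities $\lambda_j\ge\mu_j$ and $\lambda_{j+d}\le\mu_j$.

\subsection{Step 1: A cubic equation}
For $\im\zeta>0$, consider
\begin{equation}\label{eq:cubic}
\zeta=(y+w/2)^2+1/y,\qquad\text{that is,}\qquad y(y+w/2)^2-\zeta y+1=0 .
\end{equation}
There is no real root, so the number of roots in the upper half-plane does not depend on $\zeta$. As $\zeta\to i\infty$, the roots behave like $\pm\sqrt\zeta$ and $1/\zeta$, so this number is one. Call that root $y(\zeta)$. It is analytic and extends continuously to $\R$. Both $y$ and $1/y$ are bounded on bounded sets.

For real $E$, we have $\im y(E)>0$ exactly when the cubic has a non-real root. In that case write the roots as $y,\bar y,-q$. Vieta's formulas give $q=|y|^{-2}$ and $2\re y=q-w$. Thus
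\[
4(\im y)^2=4/q-(q-w)^2,\qquad E=(q-w/2)^2-1/q .
\]
Conversely, each $q>0$ with $4/q>(q-w)^2$ arises from exactly one $E$. Differentiating the cubic at $-q$ gives $q\,dE/dq=|q+y|^2>0$. Changing variables in \eqref{eq:Psi}, we find
\begin{equation}\label{eq:Psi2}
\Psi(w)=\frac1\pi\int_\R\frac{\im y(E)}{|y(E)|^4}\,dE .
\end{equation}

\subsection{Step 2: The resolvent near the edge}
Fix $\zeta=E+i\eta$ with $\eta>0$. The estimates of this step are uniform on compact sets of such $\zeta$, on which the constants may depend. Put
\[
z=2+\delta^2\zeta,\qquad G=(z-Y)^{-1},\qquad g=\tfrac1n\tr G,\qquad\bar g=\E g,\qquad T=U^\top GU .
\]
By \eqref{eq:rigid} and interlacing, w.o.p.\ the eigenvalues $\lambda_{d+1},\dots,\lambda_{2d}$ lie within $C\delta^2$ of $2$. Hence $-\im g\ge c\delta$ w.o.p.

Let $u_1,u_2$ be the first two columns of $U$. Define $\tilde G,\tilde g$ as above, with these columns removed. The rank inequality gives $|g-\tilde g|\le2/(n\im z)\le C\delta/d$. Let $t$ be the $2\times2$ matrix with entries $t_{ab}=u_a^\top\tilde Gu_b$. We have
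\begin{equation}\label{eq:ward}
n^{-2}\|\tilde G\|_F^2=\frac{|\im\tilde g|}{n\im z}=\frac{\delta\,|\im\tilde g|}{d\eta}.
\end{equation}
So the Hanson--Wright inequality gives $\|t-g\,\mathrm{Id}\|_\op\le d^{-1/3}|\im g|$ w.o.p. By the Woodbury identity, the upper left $2\times2$ block of $T$ is $t(\mathrm{Id}-\theta t)^{-1}$. Since $|1-\theta g|\ge\theta|\im g|$, we get, w.o.p.,
\begin{equation}\label{eq:T}
1+\theta T_{11}=\frac{1+O(d^{-1/3})}{1-\theta g},\qquad
T_{12}=\frac{(1+O(d^{-1/3}))\,t_{12}}{(1-\theta g)^2},\qquad\frac{\delta}{|1-\theta g|}\le C .
\end{equation}

Gaussian integration by parts gives $\E\tr(WG)=\frac1n\E[(\tr G)^2+\tr G^2]$. Taking the expected trace of $(z-Y)G=\mathrm{Id}$, we obtain
\begin{equation}\label{eq:loop}
(1-\bar g)^2=\delta^2\zeta\bar g-\theta\delta^3\,\E T_{11}-\E(g-\bar g)^2-n^{-2}\,\E\tr G^2 .
\end{equation}
The last term is at most $C\delta|\im\bar g|/d$ in absolute value, as in \eqref{eq:ward}. For the variance, apply the Poincar\'e inequality in $W$, and the Efron--Stein and rank inequalities in the columns of $U$. This gives
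\[
\E|g-\bar g|^2\le\frac{C\,\E\tr|G|^4}{n^3}+Cd\Big(\frac\delta d\Big)^2\le\frac{C|\im\bar g|}{d^2}+\frac{C\delta^2}d .
\]
Note that $d^{-2}=o(\delta)$ and $|\im\bar g|\le|1-\bar g|$. So \eqref{eq:T} and \eqref{eq:loop} imply $|1-\bar g|^2\le C\delta^2+o(\delta)|1-\bar g|$. Therefore $|1-\bar g|\le C\delta$ and $\E|g-\bar g|^2=o(\delta^2)$.

The numbers $y_n=(1-\theta\bar g)/\delta$ are thus bounded, with $\im y_n\ge c$. We have $(1-\bar g)/\delta=y_n+w/2+o(1)$, and \eqref{eq:T} gives $\delta\,\E T_{11}=1/y_n+o(1)$. By \eqref{eq:loop}, every limit point of $y_n$ solves \eqref{eq:cubic}. We conclude that
\begin{equation}\label{eq:limit}
(1-\theta g)/\delta\to y(\zeta)\qquad\text{and}\qquad\delta T_{11}\to1/y(\zeta)\qquad\text{in }L^2 .
\end{equation}

\subsection{Step 3: Lower bound}
By definition,
\[
\im y_n=\theta\int\frac{\eta\,\nu_0(du)}{|\zeta-u|^2},\qquad-\im(\delta\,\E T_{11})=\int\frac{\eta\,\nu_1(du)}{|\zeta-u|^2}.
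\]
By \eqref{eq:limit} and Stieltjes inversion, $\nu_0$ and $\nu_1$ converge vaguely to the measures with densities $\frac1\pi\im y$ and $\frac1\pi|y|^{-2}\im y$.

Let $f$ be continuous with compact support. Since $\hat M_j^2\ge2\delta f(\zeta_j)\hat M_j-\delta^2f(\zeta_j)^2$, we get from \eqref{eq:diag}
\[
\cR(\tau)/\delta^2\ge2\int f\,d\nu_1-\int f^2\,d\nu_0 .
\]
Let $n\to\infty$, and then let $f\ge0$ increase to $|y|^{-2}$. By \eqref{eq:Psi2}, $\liminf\cR(\tau)/\delta^2\ge\Psi(w)$.

\subsection{Step 4: Upper bound near the edge}
We show that, for every fixed $L$,
\begin{equation}\label{eq:local}
\limsup\nu_2([-L,L])\le\Psi(w).
\end{equation}
In the identity
\[
\|\im T\|_F^2=\sum_{i,j}(v_i^\top Mv_j)^2\,\im\frac1{z-\lambda_i}\,\im\frac1{z-\lambda_j},
\]
all terms are nonnegative. Keeping those with $i=j$ gives
\begin{equation}\label{eq:nu2}
\int\frac{\eta^2\,\nu_2(du)}{|\zeta-u|^4}\le\frac{\delta^2}d\,\E\|\im T\|_F^2\le\E(\im\delta T_{11})^2+\E(\im\delta\sqrt d\,T_{12})^2 .
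\end{equation}

Let $\chi=\sqrt d\,t_{12}/\delta$. Given $\tilde G$, this is a bilinear form in two independent Gaussian vectors. By \eqref{eq:ward} and \eqref{eq:limit},
\[
\E|\chi|^2=\frac{\E|\im\tilde g|}{\delta\eta}\to\frac{\im y}\eta,\qquad
\E\chi^2=-\frac1\delta\,\partial_\zeta\E\tilde g\to y',\qquad\E|\chi|^4\le C .
\]
The second limit holds because the analytic functions $(1-\theta\,\E\tilde g)/\delta$ converge locally uniformly to $y$. By \eqref{eq:T} and \eqref{eq:limit}, $\delta\sqrt d\,T_{12}-\chi/y^2\to0$ in $L^2$. So the right side of \eqref{eq:nu2} converges, boundedly for $E$ in compact sets, to
\[
\Big(\im\frac1y\Big)^2+\frac{\im y}{2\eta|y|^4}-\frac12\re\frac{y'}{y^4}.
\]

Multiply \eqref{eq:nu2} by $2\eta/\pi$ and integrate over $|E|\le L+1$. For $|u|\le L$, the integral of $2\eta^3/(\pi|\zeta-u|^4)$ is at least $1-C\eta^3$. The first and third terms of the limit contribute $O(\eta)$, because $1/y$ is bounded and $y'/y^4$ is the derivative of $-1/(3y^3)$. Thus
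\[
(1-C\eta^3)\limsup\nu_2([-L,L])\le\frac1\pi\int_{-L-1}^{L+1}\frac{\im y(E+i\eta)}{|y(E+i\eta)|^4}\,dE+O(\eta).
\]
Letting $\eta\to0$ proves \eqref{eq:local}.

\subsection{Step 5: The remaining eigenvalues}
For $\delta^2\le\sigma\le1$, let $N=(2+\sigma-W)^{-1}$. The semicircle law has Stieltjes transform at most $1-\sqrt\sigma/2$ at $2+\sigma$. By rigidity, w.o.p.,
\[
0\prec N\preceq\frac2\sigma\,\mathrm{Id},\qquad\tfrac1n\tr N\le1-c\sqrt\sigma,\qquad\tfrac1n\tr N^2\le C/\sqrt\sigma .
\]
The Hanson--Wright inequality and a net of $S^{d-1}$ show that, w.o.p.,
\[
\big\|U^\top NU-\tfrac1n(\tr N)\,\mathrm{Id}\big\|_\op\le\frac Cn\big(\sqrt d\,\|N\|_F+d\,\|N\|_\op\big)\le C\delta .
\]
Hence there is a constant $C_0\ge1$ such that, for $C_0\delta^2\le\sigma\le1$, w.o.p.\ $\theta\|U^\top NU\|_\op\le1-c\sqrt\sigma$. This implies $\lambda_1<2+\sigma$. By the Woodbury identity, it also implies
\[
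\sum_j\frac{M_j}{2+\sigma-\lambda_j}=\tr\big[U^\top NU(\mathrm{Id}-\theta U^\top NU)^{-1}\big]\le\frac{Cd}{\sqrt\sigma}.
\]

For $k\ge d$, take $\sigma=C_0(k/n)^{2/3}$ and use \eqref{eq:rigid}. We get $\sum_{j\le k}M_j\le Cd\,(k/n)^{1/3}$ w.o.p. If this $\sigma$ exceeds one, the same bound follows from $\tr M\le2d$. By the ordering in \eqref{eq:diag},
\[
\E\hat M_k^2\le\frac1{k^2}\,\E\Big(\sum_{j\le k}M_j\Big)^2\le Cd^2n^{-2/3}k^{-4/3}.
\]
Fix an integer $D\ge1$. The indices $k>Dd$ contribute at most $CD^{-1/3}$ to $\cR(\tau)/\delta^2$. For $k\le Dd$, we have $\E\hat M_k^2\le\E M_k^2$, and w.o.p.\ $|\zeta_k|\le L$ for some $L=L(D)$. So \eqref{eq:local} gives
\[
\limsup\cR(\tau)/\delta^2\le\Psi(w)+CD^{-1/3}.
\]
Letting $D\to\infty$ completes the proof of Proposition~\ref{prop:matrix}. \qed

\section{Proofs for a general channel}\label{sec:universal}

Throughout this section we assume \eqref{eq:regime}. Its lower bound on $d$ says that $\sqrt{(\log n)/d}\ll\delta$.

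\subsection{From Gaussian to spherical latent points}

Let $R_\sG^2(\tau)$ denote the value of \eqref{eq:R} for spherical points and the Gaussian channel with parameter $\tau$. In this model one observes $\sqrt\gamma\,\xi_{ij}+N(0,1)$, where $\gamma=\tau d/n$.

\begin{proposition}\label{prop:sphere}
Under \eqref{eq:regime}, $R_\sG^2(\tau)/\delta^2\to\Psi(w)$.
\end{proposition}

\begin{proof}
Write the $i$th row of $U$ as $\sqrt{d/n}\,\rho_ix_i$. Here $x_i$ is uniform on the sphere, $d\rho_i^2\sim\chi^2_d$, and all these variables are independent. For $i\neq j$,
\[
\sqrt n\,Y_{ij}=\sqrt\gamma\,\rho_i\rho_j\xi_{ij}+N(0,1),\qquad M_{ij}=\frac{\sqrt d}n\,\rho_i\rho_j\xi_{ij}.
\]
Choose $\epsilon$ with $\sqrt{(\log n)/d}\ll\epsilon\ll\delta$. Then $\max_i|\rho_i-1|\le\epsilon$ w.o.p. Adding noise can only reduce the explained variance. So, for every such vector $\rho$,
\begin{equation}\label{eq:sandwich}
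R_\sG^2((1-5\epsilon)\tau)\le\E\big[\E[\xi_{ij}\mid Y,\rho]^2\,\big|\,\rho\big]\le R_\sG^2((1+5\epsilon)\tau).
\end{equation}
Let $\cR_\rho(\tau)=\frac1d\E\|\E[M\mid Y,\rho]\|_F^2$. The diagonal of $M$ contributes $O(\delta^3)$ to it. By \eqref{eq:sandwich} and Proposition~\ref{prop:upper},
\[
R_\sG^2((1-5\epsilon)\tau)-o(\delta^2)\le\cR_\rho(\tau)\le R_\sG^2((1+5\epsilon)\tau)+o(\delta^2).
\]
Since $\epsilon\ll\delta$, it suffices to show that $\cR_\rho(\tau)/\delta^2\to\Psi(w)$ for every sequence satisfying \eqref{eq:regime}. We deduce this from the bound
\begin{equation}\label{eq:norms}
I(\rho;Y)=o(d^2)\qquad\text{whenever }\tau=1+O(\delta).
\end{equation}

The I-MMSE identity \cite{GSV} states that $\frac{d}{dv}I(V;\sqrt v\,V+Z)=\frac12\E\|V-\E[V\mid\sqrt v\,V+Z]\|^2$, for $V\in L^2$ and an independent standard Gaussian vector $Z$. Apply it to both terms of $I(\rho;Y)=I(M;Y)-I(M;Y\mid\rho)$. This gives
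\[
\frac{d}{d\tau}I(\rho;Y)=\frac{nd}4\big(\cR_\rho(\tau)-\cR(\tau)\big)\ge0 .
\]
Fix $h>0$ and integrate over $[\tau,\tau+h\delta]$. Both $\cR$ and $\cR_\rho$ are nondecreasing, so \eqref{eq:norms} yields
\[
\cR(\tau)\le\cR_\rho(\tau)\le\cR(\tau+h\delta)+o(\delta^2).
\]
Proposition~\ref{prop:matrix} and the continuity of $\Psi$ now give the claim.

It remains to prove \eqref{eq:norms}. Given $\rho$, the diagonal of $Y$ is independent of the other entries, and it carries information at most $\tau d/2$ about $\rho$. Let $\cF$ be generated by $\rho_2,\dots,\rho_n$ and $(Y_{ij})_{2\le i<j}$. The off-diagonal part of the first row of $\sqrt n\,Y$ is $\rho_1V+Z$, where $V_j=\sqrt\gamma\,\rho_j\xi_{1j}$ and $Z$ is standard Gaussian. The pair $(V,\cF)$ is independent of $\rho_1$. Let $p_t$ be the conditional law of $tV+Z$ given $\cF$, and put $t_0=1-\epsilon$. Since the $\rho_i$ are independent,
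\begin{equation}\label{eq:rows}
I(\rho;Y)\le d+n\,I(\rho_1;\rho_1V+Z\mid\cF)\le d+n\,\E\,\KL(p_{\rho_1}\|p_{t_0}).
\end{equation}
By convexity, $\E\,\KL(p_t\|p_{t_0})\le\frac12(t-t_0)^2\E\|V\|^2$. So the event $|\rho_1-1|>\epsilon$ contributes $o(1)$ to \eqref{eq:rows}.

Let $\ell_t$ be the log-density of $p_t$ with respect to the standard Gaussian law. Define
\[
D(t)=\E\,\ell_t(tV+Z),\qquad H(t)=\E\big\|\E[V\mid tV+Z,\cF]\big\|^2 .
\]
The I-MMSE identity gives $D'(t)=tH(t)$. The function $\ell_{t_0}$ is convex, and its gradient is $t_0$ times the posterior mean of $V$. Hence, for $t\ge t_0$,
\[
\E\,\ell_{t_0}(tV+Z)\ge D(t_0)+(t-t_0)\,t_0H(t_0)\ge D(t_0).
\]
For $|t-1|\le\epsilon$ it follows that
\[
\E\,\KL(p_t\|p_{t_0})\le D(t)-D(t_0)\le4\epsilon H(1+\epsilon).
\]
By \eqref{eq:sandwich} and Proposition~\ref{prop:upper}, $H(1+\epsilon)\le Cn\gamma\delta^2\le Cd\delta^2$. Thus \eqref{eq:rows} is at most $d+C\epsilon nd\delta^2+o(1)$. This is $o(d^2)$, because $nd\delta^3=d^2$ and $\epsilon\ll\delta$.
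\end{proof}

\subsection{Changing the channel}

Keep $n,d,r$ as given, and write $R^2(\sP)$ to show the dependence on the channel. Define
\[
\Lambda(\sP)=2\binom n2^{-1}\KL\Big(P_A\,\Big\|\bigotimes_{i<j}P_{A_{ij}}\Big).
\]
For two channels $\sP,\sP'$ and $t\in[0,1]$, let $\sP^t$ be the channel that uses $\sP'$ with probability $t$, uses $\sP$ otherwise, and reports which one it used.

\begin{lemma}\label{lem:swap}
Let $\sP,\sP'$ be $B$-regular, with parameters $\gamma,\gamma'$ that are both $\delta^3(1+O(\delta))$. Then
\[
\Lambda(\sP')-\Lambda(\sP)=(\gamma'-\gamma)\int_0^1R^2(\sP^t)\,dt+o(\delta^6).
\]
\end{lemma}

\begin{proof}
The channel $\sP^t$ is $B$-regular, with parameter $(1-t)\gamma+t\gamma'$. Let $\cF_t$ be generated by its outputs at all pairs other than $\{1,2\}$. Let $O$ and $O'$ be outputs of $\sP$ and $\sP'$ at that pair.

The divergence defining $\Lambda(\sP^t)$ is the average of the corresponding divergences over the independent choices of channel. By the chain rule, each of these is the divergence without the pair $\{1,2\}$, plus the mutual information between that pair's output and the rest. Differentiating in the probability of each choice, and using symmetry,
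\[
\frac{d}{dt}\Lambda(\sP^t)=2I(O';\cF_t)-2I(O;\cF_t).
\]

Apply Lemma~\ref{lem:pair}(b) to both terms. Proposition~\ref{prop:upper}, applied to $\sP^t$, gives $\alpha_1^2\le C\delta^2$ and $\alpha_2^2\le C\delta^2\log^2(1/\delta)$. Hence, uniformly in $t$,
\[
\frac{d}{dt}\Lambda(\sP^t)=(\gamma'-\gamma)\,\alpha_1^2+O\big(\delta^{13/2}\log^2(1/\delta)\big).
\]
By Lemma~\ref{lem:pair}(a), the output at $\{1,2\}$ has conditional information at most $C\delta^3$ about $\xi_{12}$. So Lemma~\ref{lem:pair}(c) gives $0\le R^2(\sP^t)-\alpha_1^2\le C\delta^3\log^2(1/\delta)$. Since $\gamma'-\gamma=O(\delta^4)$, the lemma follows.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:fixed} and~\ref{thm:universal}}

Fix $h>0$. Let $\sP^-$ erase the output of $\sP$ with probability $h\delta$. Let $\sP^+$ append to the output of $\sP$ an independent $N(\sqrt{h\delta J}\,\vartheta,1)$ variable. These channels have Fisher information $(1-h\delta)J$ and $(1+h\delta)J$. Let $\sG^-,\sG,\sG^+$ be the Gaussian channels with the same Fisher information as $\sP^-,\sP,\sP^+$. All six channels are regular, with a constant that depends only on $B$.

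By Lemma~\ref{lem:swap}, channels with equal Fisher information have the same $\Lambda$ up to $o(\delta^6)$. If one channel is obtained from another by processing its output, then the $R^2$ of any mixture of the two lies between their values of $R^2$. Applying the lemma again,
\begin{align*}
h\delta\gamma\,R^2(\sP)&\le\Lambda(\sP^+)-\Lambda(\sP)+o(\delta^6)\\
&=\Lambda(\sG^+)-\Lambda(\sG)+o(\delta^6)\le h\delta\gamma\,R^2(\sG^+)+o(\delta^6).
\end{align*}
So $R^2(\sP)\le R^2(\sG^+)+o(\delta^2)$. The same argument with $\sP^-$ gives $R^2(\sP)\ge R^2(\sG^-)-o(\delta^2)$. By Proposition~\ref{prop:sphere},
\[
\Psi(w-h)\le\liminf\frac{R^2(\sP)}{\delta^2}\le\limsup\frac{R^2(\sP)}{\delta^2}\le\Psi(w+h).
\]
Letting $h\to0$ proves Theorem~\ref{thm:universal}.

In the setting of Theorem~\ref{thm:fixed}, we have $\delta\sim(J/n)^{1/6}$ and $\tau=Jn/d^2=1+(w+o(1))\delta$. So \eqref{eq:regime} holds, and Theorem~\ref{thm:fixed} follows. \qed

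\appendix

\section{Useful facts about the sphere}\label{app:sphere}

By orthogonal invariance, the inner products along the edges of a forest are independent.

The operator defined by a function $\phi$ of the inner product is diagonalized by spherical harmonics \cite{DX}. The sum of its squared eigenvalues is $\|\phi\|_2^2=\E\phi(X_{12})^2$. Its eigenvalue on linear functions is $\E[\phi(X_{12})X_{12}]$, with multiplicity $d$. For $d\ge2$, the harmonics of each degree $k\ge2$ form a space of dimension at least $d^2/2$; for $d=1$ there are none. Hence
\begin{equation}\label{eq:opnorm}
\|\phi\|_\op\le\sqrt2\,\|\phi\|_2/d\qquad\text{if }\phi\text{ is orthogonal to constant and linear functions.}
\end{equation}

\begin{lemma}\label{lem:entropy}
Let $\nu$ be a probability measure on $S^{d-1}$ with mean $m$ and second moment matrix $\Sigma$. Then
\[
\KL(\nu\|\mathrm{Unif})-\frac d2\|m\|^2\ge\max\Big\{\frac d{12}\|m\|^4,\ \frac{d+2}4\|\Sigma-\mathrm{Id}/d\|_F^2\Big\}.
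\]
\end{lemma}

\begin{proof}
Let $x$ be uniform on the sphere, with coordinates $x(1),\dots,x(d)$. Rotate $v\in\R^d$ to a multiple of $(1,\dots,1)$ and average over the signs of the coordinates. Since $u\mapsto\log\cosh\sqrt u$ is concave,
\[
\E e^{\ip vx}=\E\prod_{i=1}^d\cosh\big(\|v\|x(i)/\sqrt d\big)\le\cosh^d(\|v\|/d).
\]
This also gives the subgaussianity of $\xi_{12}$. By the Donsker--Varadhan inequality,
\[
\KL(\nu\|\mathrm{Unif})\ge d\sup_t\big(t\|m\|-\log\cosh t\big)=d\sum_{k\ge1}\frac{\|m\|^{2k}}{2k(2k-1)},
\]
which proves the first bound.

For $d=1$ we have $\Sigma=1$, and there is nothing more to prove. For $d\ge2$, we may assume that $\nu$ has a density $f$. Let $f_k$ be its harmonic component of degree $k$. The logarithmic Hardy--Littlewood--Sobolev inequality \cite{Bec,CL}, written in spherical harmonics, states that
\[
\KL(\nu\|\mathrm{Unif})\ge\frac12\sum_{k\ge1}\binom{k+d-2}{k-1}^{-1}\|f_k\|_2^2 .
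\]
Keep the first two terms, and use $\|f_1\|_2^2=d\|m\|^2$ and $\|f_2\|_2^2=\frac{d(d+2)}2\|\Sigma-\mathrm{Id}/d\|_F^2$.
\end{proof}

\section{Values of the scaling function}\label{app:Psi}

Continuity of $\Psi$ follows from dominated convergence in \eqref{eq:Psi}, and positivity from \eqref{eq:Psi2}. At $w=0$, the substitution $q^3=4v$ gives
\[
\Psi(0)=\frac{2^{1/3}}{3\pi}\int_0^1(8v+1)\,v^{-5/6}(1-v)^{1/2}\,dv=\frac{3\cdot2^{1/3}}{5\pi}\,\mathrm{Beta}\big(\tfrac16,\tfrac32\big).
\]
The integrand in \eqref{eq:Psi} is supported on $\{q>0:q(q-w)^2\le4\}$. This set is one interval for $w\le3$ and two intervals for $w>3$.

As $|w|\to\infty$, the interval adjacent to zero has length $(4+o(1))/w^2$. On it, $2q^3-wq^2+1=1+o(1)$, and it contributes $(1+o(1))/|w|$. As $w\to+\infty$, the other interval is $|q-w|\le(2+o(1))/\sqrt w$. On it, $2q^3-wq^2+1\sim w^3$, and it contributes $(1+o(1))w^2$.

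\end{document}
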